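# Worst-case complexity of the projection algorithm for deep facet-defining split cuts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cadoux proposed to compute deep facet-defining split cuts by projecting the origin onto a reverse polar set, whose extreme points are generated one at a time. We study how long this can take. For $m$ inequalities in fixed dimension $n\ge4$, the largest number of facet-defining cuts generated in one run is $\Theta(m^{2\lfloor (n-1)/2\rfloor})$, which is also the order of the largest number that can exist. The worst-case number of iterations is $\Theta(m^{n-1})$ for odd $n$, and lies between the orders $m^{n-2}$ and $m^n$ for even $n$. For all $n\ge4$ and $p\ge2$, a system of $2(p+1)n$ inequalities can force $p^{n-2}$ iterations before any prescribed fraction of the maximal depth is reached. The instances have one binary variable and data of polynomial length, and the runs start from the intersection cut of a nondegenerate vertex.

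**Key-words:** integer programming, disjunctive cuts, reverse polar, column generation, lower bounds

## Introduction

A round of disjunctive cut generation for a mixed integer program has three stages:

- the linear relaxation is solved, and the origin $O$ is moved to an optimal vertex;
- a disjunction divides the relaxation into two polyhedra, whose convex hull $Q$ misses $O$;
- hyperplanes separating $O$ from $Q$ are computed.

Cadoux [4] looks for cuts which define facets of $Q$ and together imply a cut far from $O$. Building on [3, 7], he projects $O$ onto the reverse polar $Q^-$ by column generation. The method is finite because no extreme point is generated twice, but its complexity is not determined there.

We show that this counting argument is essentially sharp. In fixed dimension $n\ge4$, one run can generate a constant fraction of the largest possible number of facet-defining cuts. Stopping early does not help in the worst case: with $6n$ inequalities, the depth can still be an arbitrarily small fraction of the optimum after $2^{n-2}$ iterations. These runs start from the intersection cut and use the normalization constant suggested in [4].

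The closest algorithmic results are the exponential lower bounds for Wolfe's minimum-norm method, due to De Loera, Haddock and Rademacher [8] and to Disser and Mosis [9]. They use a short list of points which are repeatedly dropped and inserted again. The algorithm of [4] drops nothing, so it finishes quickly on such lists. The classical slow example for Kelley's method [15, §3.3.2] keeps all cuts, but is not polyhedral.

On the geometric side, Fogel, Halperin and Weibel [10] found the maximal number of facets of a Minkowski sum of 3-polytopes with given numbers of facets, which corresponds to $n=4$. Karavelas and Tzanaki [12] noted the absence of such results in higher dimension. Conforti, Di Summa and Faenza [5] exhibit, for even $d$, a split polyhedron in $\mathbb R^{d+1}$ with $(2d)^{d/2}$ facets arising from about $2d^2$ inequalities. For the same size and $d\ge4$ we obtain $(d-2)^d$ facets, all generated by the algorithm.

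The idea is to make the algorithm count. The middle section of $Q$ is close to a sum of $n-2$ polygons, and a facet selects one edge, or "digit value", in each. After a suitable scaling, the successive projections step through these values like an odometer, in the spirit of Klee and Minty [13].

Section 1 recalls the algorithm and gives upper bounds. Section 2 interprets it in the primal space. Section 3 builds the counter, and section 4 realizes it by a split disjunction. Section 5 states the resulting bounds.

## 1 Split cuts and the projection algorithm

### 1.1 Reverse polar of a split polyhedron

**Definition (Split instance)** A split instance consists of a polyhedron $R=\{x\in\mathbb R^n;\ a_j\cdot x\le b_j,\ j=1,\dots,m\}$ having $O$ as a vertex, and a pair $(\pi,\pi_0)$ with $\pi_0<0<\pi_0+1$. We require that
$$Q_0=R\cap\{\pi\cdot x\le\pi_0\},\qquad Q_1=R\cap\{\pi\cdot x\ge\pi_0+1\}$$
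be nonempty, and that their closed convex hull $Q$ be full-dimensional and miss $O$.

The reverse polar is $Q^-=\{d;\ d\cdot x\le-1\text{ for all }x\in Q\}$. We identify $d\in Q^-$ with the cut $d\cdot x\le-1$, whose *depth* is $1/\|d\|$. The maximal depth is $\operatorname{dist}(O,Q)$. For a full-dimensional polyhedron missing $O$, the extreme points of the reverse polar are exactly the cuts that define facets [7, Theorem 6.2]. We call them *facet cuts*.

Put $P_0=-\pi/\pi_0$ and $P_1=-\pi/(\pi_0+1)$, so that $Q_i=R\cap\{P_i\cdot x\le-1\}$. Since $b\ge0$, Farkas' lemma gives the description of [4, Theorem 5.1]:
$$Q^-=\bigcap_{i=0,1}\big(P_i+\operatorname{cone}(a_i^1,\dots,a_i^{m+1})\big).\tag{1}$$
Here $a_i^{m+1}$ is a positive multiple of $P_i$. For $j\le m$, the vector $a_i^j$ is a positive multiple of $a_j+b_jP_i$ and does not depend on the other rows.

To obtain a bounded set, [4] replaces $Q^-$ with
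$$\tilde Q^-=\Big\{d;\ d=P_i+\sum_j\alpha_i^ja_i^j\ \ (i=0,1),\ \ \alpha\ge0,\ \ \sum_{i,j}\alpha_i^j\le N\Big\}.$$
A value of $N$ is suggested there. Take $n$ independent rows $a_1,\dots,a_n$ active at $O$ and solve $\sum_j\lambda_ja_j=P_1-P_0$. This yields the *intersection cut* of the basis, and a constant:
$$d=P_0+\sum_{\lambda_j>0}\lambda_ja_j,\qquad N=\sum_j|\lambda_j|.\tag{2}$$

### 1.2 The algorithm

The following method is applied in [4] to $C=\tilde Q^-$.

**Algorithm 1** Start with an extreme point $d_1$ of $C$. For $k=1,2,\dots$:

- Step 1. Let $d_k^*$ be the point of least norm in $\operatorname{conv}(d_1,\dots,d_k)$.
- Step 2. Let $d_{k+1}$ be an extreme point of $C$ minimizing $d\mapsto d_k^*\cdot d$.
- Step 3. Stop if $d_k^*\cdot d_{k+1}\ge\|d_k^*\|^2$.

We have $d_k^*\cdot d_i\ge\|d_k^*\|^2$ for $i\le k$. Hence every iteration except the last produces a new extreme point.

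**Theorem 1.1 (Upper bounds)** *For a split instance in fixed dimension $n$, the set $Q^-$ has $O(m^{2\lfloor(n-1)/2\rfloor})$ faces and $\tilde Q^-$ has $O(m^{2\lfloor n/2\rfloor})$ extreme points. For all $m$ and $n$, the set $\tilde Q^-$ has at most $\binom{2m+3}{n+1}$ extreme points.*

**Proof** Modulo its lineality space, a cone with $g$ generators in $\mathbb R^n$ is a cone over a polytope of dimension at most $n-1$ with at most $g$ vertices. By the Upper Bound Theorem [14], it has $O(g^{\lfloor(n-1)/2\rfloor})$ faces. Every face of the intersection of two polyhedra is the intersection of a face of each, so (1) gives the first bound.

The set $\tilde Q^-$ is the projection onto $\mathbb R^n$ of the intersection of
$$(P_0,0)+\operatorname{cone}\{(a_0^j,1),(0,1)\}\quad\text{and}\quad(P_1,N)+\operatorname{cone}\{(a_1^j,-1)\}.$$
The preimage of an extreme point is a face, so the same argument in $\mathbb R^{n+1}$ gives the second bound.

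Finally, with a slack variable, the multipliers form a polytope given by $n+1$ independent equations in $2m+3$ nonnegative variables. Counting its bases gives the third bound. ∎

## 2 The algorithm in the primal space

Set $x_k=-d_k^*/\|d_k^*\|^2$ and $X_k=\{x;\ d_i\cdot x\le-1,\ i\le k\}$. Then $x_k\in X_k$, and $d_k^*\cdot x\le-1$ on $X_k$. Thus $x_k$ is the projection of $O$ onto $X_k$, and $\|x_k\|$ is the largest depth of a cut implied by $d_1,\dots,d_k$. The formula also shows that $x_k$ depends continuously on these cuts.

Step 2 maximizes $d\cdot x_k$. As in [6], this amounts to following a ray until it enters $Q$.

### 2.1 Regular sequences

In this subsection $Q$ is any full-dimensional polytope missing $O$.

**Definition (Regular sequence)** Facet cuts $d_1,\dots,d_{L+1}$ form a regular sequence if, for each $k\le L$, some multiple $\mu_kx_k$ with $\mu_k>1$ lies in the relative interior of the facet defined by $d_{k+1}$.

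**Definition (Slow cut)** A facet cut $d_1$ is $L$-slow if every execution of Algorithm 1 on $C=Q^-$ from $d_1$ has the following property. In each of the first $L$ iterations, the set of minimizers in Step 2 is nonempty and bounded, and Step 3 does not stop.

A bounded set of minimizers is a convex hull of facet cuts. Therefore, from an $L$-slow cut, the first $L$ iterations are the same on every polytope $C\subset Q^-$ containing all facet cuts. Each of these iterations produces a new facet cut.

**Lemma 2.1 (Stability)** *Let $d_1,\dots,d_{L+1}$ be regular for $Q$, and let polytopes $Q^\delta$ tend to $Q$ in Hausdorff distance as $\delta\to0$. For small $\delta$, the polytope $Q^\delta$ has an $L$-slow cut. It can be chosen so that the first $L+1$ cuts of every execution tend to $d_1,\dots,d_{L+1}$ as $\delta\to0$.*

**Proof** Suppose that $\mu x$, with $\mu>0$, lies in the relative interior of the facet of $Q$ defined by a cut $d$. Let $x^\delta\to x$.

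For $\mu'$ slightly larger than $\mu$, the point $\mu'x$ is interior to $Q$, so $\mu'x^\delta\in Q^\delta$ for small $\delta$. Let $\mu^\delta x^\delta$ be the first point of $Q^\delta$ on this ray. Then $\limsup\mu^\delta\le\mu$. Every limit point of $\mu^\delta x^\delta$ belongs to $Q$, hence $\mu^\delta\to\mu$.

Every cut $d'$ of $Q^\delta$ satisfies $d'\cdot x^\delta\le-1/\mu^\delta$. Equality is attained, because some facet inequality active at $\mu^\delta x^\delta$ is violated by the preceding points of the ray, hence by $O$. The maximizers of $d'\cdot x^\delta$ are thus the cuts active at $\mu^\delta x^\delta$.

For such maximizers, every limit point of $d'/\|d'\|$ is an outer normal to $Q$ at $\mu x$, so it equals $d/\|d\|$. The equation $d'\cdot\mu^\delta x^\delta=-1$ then gives $d'\to d$. This holds for every choice of maximizers, so their set is bounded for small $\delta$.

Apply this first to a relative interior point of the facet $d_1$, to obtain facet cuts $d_1^\delta\to d_1$. If the first $k$ cuts converge, then $x_k^\delta\to x_k$, and the argument gives $d_{k+1}^\delta\to d_{k+1}$. Moreover $d_{k+1}^\delta\cdot x_k^\delta\to-1/\mu_k>-1$, so Step 3 does not stop. ∎

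### 2.2 Scaling the variables

A strong scaling turns a projection into a lexicographic minimization. This device is familiar from layered least squares [16], and a related scaling is used in [9].

**Lemma 2.2** *Let $X\subset\mathbb R^n$ be a nonempty polyhedron. Let $y^0$ be its point that minimizes $|y_1|$, then $|y_2|$, and so on. Let $y^\omega$ minimize $\sum_l\omega^{2(l-1)}y_l^2$ on $X$. Then $y^\omega\to y^0$ as $\omega\downarrow0$.*

**Proof** By Hoffman's error bound [11], there is a constant $H$ with the following property. For $y,y'\in X$, some point of $X$ has the same first $l-1$ coordinates as $y$ and lies within $H\sum_{i<l}|y_i-y_i'|$ of $y'$.

Assume that the first $l-1$ coordinates converge. Taking $(y,y')=(y^\omega,y^0)$ gives competitors of $y^\omega$ which share its first $l-1$ coordinates and tend to $y^0$. Optimality of $y^\omega$ yields $\limsup|y_l^\omega|\le|y_l^0|$.

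Taking $(y,y')=(y^0,y^\omega)$ shows that every limit point of $y_l^\omega$ lies in the closed interval $\{y_l;\ y\in X,\ y_i=y_i^0\text{ for }i<l\}$. Its only element of least absolute value is $y_l^0$. Hence $y_l^\omega\to y_l^0$, and we conclude by induction on $l$. ∎

## 3 A counter

### 3.1 Digits

**Definition (Counter)** A counter consists of numbers $h>0$ and $\Lambda\ge2$, and of $D$ functions, called digits,
$$r_i(t)=\max_{1\le j\le\kappa_i}(\beta_{ij}-\gamma_{ij}t),\qquad i=1,\dots,D.$$
Each $\kappa_i\ge3$ is odd, and $\beta_{i1}>\dots>\beta_{i\kappa_i}=0$. The $\gamma_{ij}$ are positive, except $\gamma_{i\kappa_i}=0$. With $h_i=h+\sum_{l>i}\beta_{l1}$, we require
$$\sum_{i<D}\beta_{i1}\le h,\qquad 1+h+\sum_{i\le D}\beta_{i1}\le\Lambda,\tag{3}$$
$$\Lambda\,\frac{\gamma_{i,j+1}}{\gamma_{ij}}\,(h_i+\beta_{ij})<\beta_{i,j+1}-\beta_{i,j+2}\qquad(1\le j\le\kappa_i-2).\tag{4}$$

We call $\beta_{ij}-\gamma_{ij}t$ *piece $j$* of digit $i$, and write $\rho_i=\beta_{i,\kappa_i-1}/\gamma_{i,\kappa_i-1}$.

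**Lemma 3.1** *Fix $i$ and $\eta\in[h,h_i]$. Put $\tau_0=0$ and $\tau_j=(\eta+\beta_{ij})/\gamma_{ij}$ for $1\le j<\kappa_i$.*

1. *We have $\tau_{j+1}\ge2\tau_j$ for $0\le j\le\kappa_i-2$.*
2. *We have $r_i(\rho_i)=0$, and piece $\kappa_i$ is the only maximal piece at every $t>\rho_i$.*
3. *For $1\le j\le\kappa_i$ and $\mu\in[1,\Lambda]$, piece $j$ is the only maximal piece at $\mu\tau_{j-1}$.*

**Proof** Drop the index $i$. By (4), $\Lambda\gamma_{j+1}\tau_j<\beta_{j+1}-\beta_{j+2}$, and this also holds for $j=0$. Hence
$$\Lambda\tau_j<\beta_{j+1}/\gamma_{j+1}<\tau_{j+1}.$$
This proves 1. It also shows that the zeros of the sloping pieces increase with $j$, which proves 2.

At $\mu\tau_{j-1}$, all pieces before $j$ are negative. If $j=\kappa$, piece $j$ is zero and we are done. Otherwise its value exceeds $\beta_{j+1}\ge0$, which bounds all later pieces. ∎

### 3.2 The counting process

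To an index vector $J=(j_1,\dots,j_D)$ we associate the inequality
$$\sum_i(\gamma_{ij_i}t_i-\beta_{ij_i})\ge h.\tag{5}$$
Start from an empty list of inequalities and repeat two operations.

- The *query* is the point $t\ge0$ satisfying the list that minimizes $t_D$, then $t_{D-1}$, and so on.
- The *answer* is the vector $J$ in which $j_i$ is the piece of $r_i$ that is maximal immediately to the right of $t_i$. Its inequality is added to the list.

Write $K_i=(\kappa_1,\dots,\kappa_i)$. The process ends when the answer is $K_D$. Until then the list is feasible, since each of its inequalities has nonnegative coefficients, not all zero.

**Theorem 3.2** *The process ends after $L=2\prod_i\frac{\kappa_i+1}{2}-1$ answers. If $J$ answers the query $t$, then $j_i$ is the only maximal piece of $r_i$ at $\mu t_i$, for all $i$ and all $\mu\in(1,\Lambda]$.*

**Proof** Let $\mathcal L_0$ be the sequence whose only term is the empty vector $K_0$. Define $\mathcal L_i$ as the concatenation
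$$(\mathcal L_{i-1},1),\ (K_{i-1},2),\ (\mathcal L_{i-1},3),\ \dots,\ (K_{i-1},\kappa_i-1),\ (\mathcal L_{i-1},\kappa_i),$$
where the *block* $(\mathcal L_{i-1},j)$ appends $j$ to every term of $\mathcal L_{i-1}$. Then
$$|\mathcal L_i|+1=\tfrac{\kappa_i+1}2\,(|\mathcal L_{i-1}|+1).$$
The vector $K_i$ occurs only at the end of $\mathcal L_i$. For each $l\le i$, the sequence also contains $K_i-e_l$, where $e_l$ is the $l$-th unit vector.

We show by induction on $i$ that the process on the first $i$ digits, with any right-hand side $\eta\in[h,h_i]$ in (5), produces $\mathcal L_i$. The case $i=0$ is trivial. For the induction step, use the $\tau_j$ of Lemma 3.1 and the following invariant.

> Before block $j$, with $j$ odd, the feasible set of the list is $\{t\ge0;\ t_i\ge\tau_{j-1}\}$.

This is true for $j=1$. Assume it for some odd $j$.

*The block.* Until $(K_{i-1},j)$ is answered, the new inequalities can be satisfied by raising $t_1,\dots,t_{i-1}$. So $t_i$ stays at $\tau_{j-1}$, and the last entry of each answer is $j$. The other coordinates follow the process on $i-1$ digits with right-hand side $\eta+r_i(\tau_{j-1})\in[h,h_{i-1}]$. By induction, the answers are $(\mathcal L_{i-1},j)$. If $j=\kappa_i$, the process ends.

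*The carry.* Otherwise the last inequality reads $t_i\ge\tau_j$. At $t_i=\tau_j$, the inequalities of the block become
$$\sum_{l<i}(\gamma_{lj_l}t_l-\beta_{lj_l})\ge0.$$
The one coming from $K_{i-1}-e_l$ says $t_l\ge\rho_l$. All of them hold at $(\rho_1,\dots,\rho_{i-1})$, because $r_l(\rho_l)=0$. The next query is therefore $(\rho_1,\dots,\rho_{i-1},\tau_j)$, and its answer is $(K_{i-1},j+1)$.

*The reset.* Since $j+1$ is even, it is less than $\kappa_i$, and the new inequality reads $t_i\ge\tau_{j+1}$. By Lemma 3.1 and (3),
$$\gamma_{ij}\tau_{j+1}-\beta_{ij}\ \ge\ 2\eta+\beta_{ij}\ \ge\ \eta+\sum_{l<i}\beta_{l1}.$$
For $t\ge0$, the new inequality thus implies every inequality of the block. The invariant holds for $j+2$.

This completes the induction. Every coordinate of every query was some $\tau_j$ or $\rho_l$, so the last assertion follows from Lemma 3.1. ∎

### 3.3 Two counters

Fix an integer $p\ge2$. Given $h$, $\Lambda$ and $D$, a *short digit* is defined by
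$$\kappa=2p-1,\qquad\beta=\frac h{D\kappa},\qquad\beta_j=\beta(\kappa-j),\qquad\gamma_j=\Big(\frac\beta{\Lambda^2}\Big)^j\quad(j<\kappa).$$
Whenever (3) holds, a short digit satisfies (4), because $h_i+\beta_{ij}<\Lambda$.

**First counter.** Take an integer $h\ge1$, put $\Lambda=1+2h$, and use $D$ short digits. Then (3) holds, and $L=2p^D-1$.

**Example** Let $D=p=2$ and $h=1$. Both digits equal $\max(\frac13-\frac t{54},\ \frac16-\frac t{2916},\ 0)$. The process runs as follows; the first coordinate is reset at the fifth query.

| Query | Answer |
|---|---|
| (0, 0) | (1, 1) |
| (90, 0) | (2, 1) |
| (4374, 0) | (3, 1) |
| (486, 72) | (3, 2) |
| (0, 3402) | (1, 3) |
| (72, 3402) | (2, 3) |
| (3402, 3402) | (3, 3) |

In odd dimension we shall have two spare variables, which can square the length of one digit. It is known that 4-polytopes can have planar projections of quadratic size [2], but we also need condition (4). The nested minima below are inspired by [1].

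**Lemma 3.3 (Long digit)** *There is a system of $4p+3$ inequalities in variables $(t,r,u,v)$ whose projection onto $(t,r)$ is*
$$\{r\ge0,\ \ r\ge\beta_j-\gamma_jt\ \text{ for }j=1,\dots,2p(2p+1)\}.$$
*The coefficients are positive, and satisfy $\beta_1\le10^{-3}$, $\beta_{j+1}\le\beta_j/9$ and $\beta_{j+1}/\gamma_{j+1}\ge9\beta_j/\gamma_j$.*

**Proof** Put $w=2p+1$ and $g_l=10^{wl}r+10^{-wl}t$ for $0\le l\le2p$. Take the system
$$r\ge0,\qquad u\le g_l\ \ (l\text{ even}),\qquad v\le g_l\ \ (l\text{ odd}),\qquad10^cu+10^{-c}v\ge1\ \ (c=-p,\dots,p).$$
The difference $g_{l+1}-g_l$ has the sign of $10^{w(2l+1)}r-t$, which is nondecreasing in $l$. Hence the minima of $g_l$ over even and over odd $l$ are attained at adjacent indices. Since the range of $c$ is symmetric, eliminating $u$ and $v$ leaves $r\ge0$ and
$$10^{-c}g_l+10^cg_{l+1}\ge1\qquad(0\le l<2p,\ |c|\le p).$$
With $q=wl+c$, this reads
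$$10^{w+q}(1+10^{-w-2c})\,r+10^{-q}(1+10^{-w+2c})\,t\ge1.$$
Both parentheses lie in $(1,1.1]$, and $q$ runs once through $2pw$ consecutive integers starting at $-p$. Ordering the inequalities by $q$ gives the claims. ∎

**Second counter.** Let digit $D$ consist of these pieces followed by the zero piece. Let $h$ be its smallest positive $\beta_j$, put $\Lambda=2$, and let the other digits be short. Then (3) holds. For digit $D$, the left side of (4) is at most
$$4\gamma_{j+1}\beta_j/\gamma_j\le\tfrac49\beta_{j+1}<\beta_{j+1}-\beta_{j+2}.$$
This is therefore a counter, and $L=2p^{D-1}(2p^2+p+1)-1\ge p^{D+1}$.

## 4 Application to split disjunctions

Let $n\ge4$ and $D=n-2$. We use the first counter or, if $n$ is odd, either counter. Points of $\mathbb R^n$ are written $(s,z,t)$ with $t\in\mathbb R^D$.

### 4.1 A polytope that counts

For small $\theta>0$, close each digit into a polygon
$$G_i=\{(t,r);\ r\ge r_i(t),\ \ r\ge\theta t-h,\ \ r\le\Lambda\}.$$
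We regard $\theta t-h$ as piece $0$, so that $\beta_{i0}=-h$ and $\gamma_{i0}=-\theta$. For small $\theta$, every piece defines an edge of $G_i$. Since $r_i\ge0$, the polygon grows as $\theta$ decreases.

Let $I_0=\{1,\dots,\lceil D/2\rceil\}$ and let $I_1$ contain the other digits. For $\nu=0,1$, define
$$F_\nu=\Big\{\Big(\nu-\tfrac12,\ \ 1+h+2\sum_{i\in I_\nu}r_i',\ \ 2\sum_{i\in I_\nu}t_i'e_i\Big);\ \ (t_i',r_i')\in G_i\Big\},$$
and let $S=\operatorname{conv}(F_0\cup F_1)$. This is a Cayley embedding, as in [5]. Note that $z\ge1+h$ on $S$.

For an index vector $J$, possibly with zero entries, consider
$$z+\sum_i\gamma_{ij_i}t_i\ \ge\ 1+h+(1-2s)\sum_{i\in I_0}\beta_{ij_i}+(1+2s)\sum_{i\in I_1}\beta_{ij_i}.\tag{6}$$
This inequality is valid on $F_\nu$, with equality exactly when each $(t_i',r_i')$, $i\in I_\nu$, lies on edge $j_i$.

The face of $S$ defined by (6) is proper and meets both $F_0$ and $F_1$. It has the $D$ independent directions $(0,-\gamma_{ij_i},e_i)$. Hence $S$ is full-dimensional and (6) defines a facet. If each $(t_i',r_i')$ is in the relative interior of edge $j_i$, then
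$$\Big(0,\ 1+h+\sum_ir_i',\ t'\Big)\tag{7}$$
is in the relative interior of this facet. Indeed, it is the midpoint of relative interior points of the facet's parts in $F_0$ and $F_1$.

Our starting inequality is (6) for $J=(K_{D-1},0)$, namely
$$z-\theta t_D\ge1-2hs.\tag{8}$$
Both (8) and the inequalities (6) of the answers are violated by $O$. Finally, let $W$ be the diagonal map that multiplies $s,z,t_D,\dots,t_1$ by $1,\omega,\omega^2,\dots,\omega^{n-1}$.

**Theorem 4.1** *Take $\omega$ small enough, and then $\theta$ small enough. Inequality (8), followed by the inequalities (6) of the $L$ answers, is carried by $W$ to a regular sequence of $WS$. Moreover, $\|x_k\|<\operatorname{dist}(O,WS)/h$ for $k\le L$.*

**Proof** Let $t$ be the $k$-th query, $J$ its answer, and $y_k=(0,1,t)$. By (3), the continuous function
$$\mu\mapsto1+h+\sum_ir_i(\mu t_i)$$
maps $[1+h,\Lambda]$ into itself, so it has a fixed point $\mu$. By Theorem 3.2, for a small $\theta_0$ each point $(\mu t_i,r_i(\mu t_i))$ is in the relative interior of edge $j_i$. By (7), $\mu y_k$ is in the relative interior of facet $J$.

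Consequently $y_k$ has an open neighbourhood $U_k$ in which every point has a multiple, with factor larger than $1$, in that relative interior. The same $U_k$ works for all $\theta\le\theta_0$, because the facet grows within a fixed hyperplane.

Let $y_k(\omega,\theta)$ minimize $\|Wy\|$ subject to (8) and the first $k-1$ answers, so that $x_k=Wy_k(\omega,\theta)$. First put $\theta=0$ in (8), and minimize $|s|,|z|,|t_D|,\dots,|t_1|$ in this order. We obtain $s=0$ and $z=1$, and then (6) reduces to (5). The coefficients of (5) are nonnegative, so the minimizer has $t\ge0$. It is therefore $y_k$. By Lemma 2.2, $y_k(\omega,0)\in U_k$ for small $\omega$.

We also have
$$\|Wy_k(\omega,0)\|\le\|Wy_k\|=\omega(1+o(1)),\qquad\operatorname{dist}(O,WS)\ge\omega(1+h).$$
Thus the depth inequality holds with $Wy_k(\omega,0)$ in place of $x_k$, for small $\omega$.

For fixed $\omega$, the point $y_k(\omega,\theta)$ is continuous at $\theta=0$, by the observation opening section 2. Both conclusions therefore persist for small $\theta>0$. Since there are finitely many $k$, the theorem follows. ∎

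### 4.2 Description by few inequalities

The polygon of a short digit is given by $2p+1$ inequalities in two variables. That of the long digit is the projection of a polytope given by $4p+5$ inequalities in four variables.

Let $E_\nu$ be the product of these polytopes over $i\in I_\nu$. It uses at most $n-1$ variables, and we add variables fixed to zero to place it in $\mathbb R^{n-1}$. The first counter needs two added variables in total, and the second needs none. Together, $E_0$ and $E_1$ have
$$(n-2)(2p+1)+4\qquad\text{or}\qquad(n-3)(2p+1)+4p+5\tag{9}$$
inequalities, respectively.

Within its hyperplane $s=\nu-\frac12$, the set $WF_\nu$ has the form $c_\nu+T_\nu E_\nu$ for a square matrix $T_\nu$. Replace it with
$$F_\nu^\delta=c_\nu+(T_\nu+\delta I)E_\nu,$$
and put $Q=\operatorname{conv}(F_0^\delta\cup F_1^\delta)$. For small $\delta>0$ the matrices $T_\nu+\delta I$ are invertible. Then $F_\nu^\delta$ needs no more inequalities than $E_\nu$, and no auxiliary variables.

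**Lemma 4.2** *The parameters $\omega,\theta,\delta$ can be chosen with encoding length polynomial in that of the counter, so that the following holds. The matrices $T_\nu+\delta I$ are invertible, $Q$ is full-dimensional and misses $O$, and $Q$ has an $L$-slow cut. In every execution from that cut, $\|x_k\|<\operatorname{dist}(O,Q)/h$ for $k\le L$.*

**Proof** By Theorem 4.1 and Lemma 2.1, these properties hold when $\omega$, then $\theta$, then $\delta$ are small enough. It remains to bound the lengths.

Cramer's rule expresses the following candidates as rational functions of $(\omega,\theta,\delta)$:

1. the basic solutions of the systems $E_\nu$, and their images, which include the vertices of $Q$;
2. the solutions of $d\cdot v=-1$ for $n$ independent images $v$, which include the facet cuts;
3. the directions orthogonal to $n-1$ independent images, which include the extreme rays of the recession cone of $Q^-$;
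4. the projections of $O$ onto affine hulls of at most $n$ affinely independent images or candidate cuts, with their barycentric coordinates.

The last class contains every $d_k^*$ and the projection of $O$ onto $Q$.

Signs of determinants, coordinates and differences of scalar products decide which candidates exist, are feasible and are optimal. They also decide every comparison in the statement. Each of these expressions involves a bounded number of nested determinants of order $O(n)$. Hence the properties depend only on the signs of finitely many integer polynomials in $(\omega,\theta,\delta)$. Each has degree at most $\Delta$ and sum of absolute coefficients at most $2^\Delta$, where $\Delta$ is polynomial in the length of the counter.

Take
$$\omega=2^{-\Delta-1},\qquad\theta=\omega^{\Delta+1},\qquad\delta=\omega^{(\Delta+1)^2}.$$
Each nonzero polynomial then has the sign of its term of lowest degree in $\delta$, then in $\theta$, then in $\omega$. This is also its sign when the three parameters are taken successively small. ∎

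### 4.3 The relaxed polyhedron

**Lemma 4.3** *Let $d$ be the slow cut of Lemma 4.2. The polytope $Q$ arises from a split instance with at most $2(p+1)n$ inequalities and polynomial encoding length, such that:*

1. *$R$ is a polytope, $O$ is a nondegenerate vertex, and the disjunction is on the binary variable $s+\frac12$;*
2. *the intersection cut (2) is $d$;*
3. *with the constant $N$ of (2), or any larger one, $\tilde Q^-$ contains all facet cuts.*

**Proof** Write $x=(s,y)$. Take $\pi\cdot x=s$ and $\pi_0=-\frac12$, so that $P_0=2\pi$ and $P_1=-2\pi$. Since $Q$ meets $s=0$, the vectors $d$ and $\pi$ are independent. Complete them to a basis by coordinate vectors $f_1,\dots,f_{n-2}$. For a large $M$, define $R$ by:

- the bounds $-\frac12\le s\le\frac12$;
- $a\cdot y\le b+M(\frac12+s)$, for each inequality $a\cdot y\le b$ of $F_0^\delta$;
- $a\cdot y\le b+M(\frac12-s)$, for each inequality $a\cdot y\le b$ of $F_1^\delta$;
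- $(d-2\pi)\cdot x\le0$, $\ (d+2\pi)\cdot x\le0$, and $(f_l+Md)\cdot x\le0$ for $l\le n-2$.

On $Q$ we have $d\cdot x\le-1$ and $|2s|\le1$. For large $M$, all the inequalities are therefore valid on $Q$, and only the last $n$ are active at $O$. These $n$ rows are independent.

It follows that $O$ is a nondegenerate vertex and that $Q_\nu=F_\nu^\delta$. The polyhedron $R$ is bounded because $s$ and $F_0^\delta$ are. Adding $n+2$ to either number in (9) gives at most $2(p+1)n$.

In (2), $P_1-P_0=(d-2\pi)-(d+2\pi)$. Thus $\lambda=(1,-1,0,\dots,0)$, and the intersection cut is $P_0+(d-2\pi)=d$.

The last $n$ rows are redundant in the descriptions of $Q_0$ and $Q_1$. So every facet cut has a representation (1) that does not use their generators. Let $N_0>0$ bound the sums of multipliers in these finitely many representations. Multiply the rows $d\pm2\pi$ by $2/N_0$. This changes neither $R$, nor the intersection cut, nor these representations, and (2) now gives $N=N_0$.

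Finally, vertices of $Q$, facet cuts and basic systems of multipliers have polynomial length by Cramer's rule. The constants $M$ and $N_0$ can therefore be chosen of polynomial length as well. ∎

## 5 Complexity of the algorithm

Call *standard run* an execution of Algorithm 1 on $\tilde Q^-$, started from the intersection cut, with the constant $N$ of (2) or any larger one. Ties in Step 2 may be broken arbitrarily.

**Theorem 5.1 (Lower bounds)** *Let $n\ge4$, $p\ge2$ and $h\ge1$ be integers.*

1. *There is a split instance on which every standard run generates a new facet cut in each of its first $p^{n-2}$ iterations. The cuts known after these iterations imply no cut of depth $\operatorname{dist}(O,Q)/h$ or more.*
2. *If $n$ is odd, there is a split instance on which every standard run generates a new facet cut in each of its first $p^{n-1}$ iterations.*

*In both cases $R\subset\mathbb R^n$ is a polytope with at most $2(p+1)n$ inequalities, of encoding length polynomial in $n$, $p$ and $\log h$. The vertex $O$ is nondegenerate, the disjunction is on a binary variable, and the intersection cut is a facet cut.*

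**Proof** Apply Lemmas 4.2 and 4.3 to the two counters. The starting cut is $L$-slow and $\tilde Q^-$ contains all facet cuts. By section 2.1, each of the first $L$ iterations produces a new facet cut.

For the first counter, $L=2p^{n-2}-1$, so the depth bound of Lemma 4.2 applies to $k=p^{n-2}+1$. For the second, $L\ge p^{n-1}$. ∎

For $m=2(p+1)n$, the binomial bound of Theorem 1.1 is $2^{O(n)}p^{n+1}$. The first lower bound is thus within a factor $2^{O(n)}p^3$ of the worst case. In fixed dimension we get more.

**Theorem 5.2 (Worst case)** *Fix $n\ge4$, and consider split instances with at most $m$ inequalities.*

1. *The largest number of facet cuts, and the largest number of facet cuts generated in one run of Algorithm 1 on $\tilde Q^-$, are both $\Theta(m^{2\lfloor(n-1)/2\rfloor})$.*
2. *The largest number of iterations is $\Theta(m^{n-1})$ for odd $n$. For even $n$ it is $\Omega(m^{n-2})$ and $O(m^n)$.*

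**Proof** Combine Theorem 1.1 with Theorem 5.1 for $p=\lfloor m/(2n)\rfloor-1$. ∎

**Remark** The gap for even $n$ concerns only the extreme points created by the normalization. One may instead work on $Q^-$ itself, as envisaged in [4, §3.3]. Step 2 then returns an extreme ray when it is unbounded, and Step 1 adds the cone of the rays found. Each such ray directs an edge of $Q^-$, so Theorem 1.1 bounds the iterations. Our lower bounds apply unchanged. This variant therefore takes $\Theta(m^{2\lfloor(n-1)/2\rfloor})$ iterations in the worst case, for every fixed $n\ge4$.

**Remark** Suppose that $R$ is bounded and only the deepest cut is wanted. Every point of $Q_i$ is a multiple, with factor at least $1$, of a point of the section $R\cap\{\pi\cdot x=\pi_0+i\}$. The convex hull of the two sections thus has the same cuts as $Q$, and it has $O(m^{\lfloor(n-1)/2\rfloor})$ vertices. Applied to this primal set, Algorithm 1 finds the projection of $O$, hence the deepest cut, within that many iterations. The worst case on the reverse polar is at least the square of this bound, up to a constant.

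**Remark** In our instances, every facet cut meets both $F_0^\delta$ and $F_1^\delta$. Its section by $s=0$ is a facet of their half-sum, and distinct cuts give distinct facets. Conversely, a face of a Minkowski sum is a sum of faces. Hence, for fixed $d\ge3$, the sum of two polytopes in $\mathbb R^d$, each given by $m$ inequalities, has $\Theta(m^{2\lfloor d/2\rfloor})$ facets in the worst case.

## Conclusion

The reverse polar of a split polyhedron is the intersection of two translated cones with few generators. In fixed dimension $n\ge4$, it can nevertheless have as many extreme points as the product of the maximal face numbers of such cones, up to a constant. The projection algorithm can generate that many, although it keeps every cut and solves every subproblem exactly. Any substantially better guarantee must therefore involve the conditioning of the data, another starting rule, or a change in the method.

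The coefficients of our instances have polynomial length but very different magnitudes, and we claim nothing for well-scaled problems. The exact order of the number of iterations on $\tilde Q^-$ in even dimension remains open.
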